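\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb,booktabs,hyperref}

\newcommand{\x}{{\mathbf x}}
\newcommand{\wt}{{\mathbf w}}
\newcommand{\g}{{\mathbf g}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bO}{{\mathbf 1}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\Maj}{\mathrm{Maj}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\title{A sharp spike error bound for\\ deep networks of selectrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a network of selectrons, which are threshold units with nonnegative weights, can overfit. Balduzzi and Besserve proposed an error bound for two-layer networks that grows quadratically with the total synaptic weight $\omega$ and as the square root of the number of synapses. We show that {\rm (i)} their bound fails as stated, and {\rm (ii)} a much stronger one holds, at every depth and width, if the weights are divided by $1+\eta$ after training. With $L$ layers, $N$ input lines, threshold $\vartheta$ and $r=\omega/\vartheta$, the capacity is $(r/\eta^2)^L(\log r)^{L-1}\log N$, up to an absolute constant per layer. Existing width-independent bounds give $(r/\eta)^{2L}\log N$, so the dependence on synaptic weight drops to essentially its square root. Finally, we prove {\rm (iii)} a lower bound that matches the new capacity, including its logarithmic factors.
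\end{abstract}

\section{Introduction}

A cortical neuron learns from the spikes of other neurons, which were themselves fitted to the same limited experience. One would like to know how much experience is needed before the spikes at the top of such a hierarchy can be trusted. Counting synapses gives a pessimistic answer, so it is natural to look for guarantees in terms of total synaptic strength.

Balduzzi and Besserve \cite{bb} took up this question for the \emph{selectron}, a model they obtained as a limit of spiking neurons with spike-timing dependent plasticity. Their main learning-theoretic result treats a two-layer network as a voting classifier and bounds the probability that its spikes are punished. Margin theory has advanced considerably since, both for voting classifiers and for deep networks. However, it charges every layer the \emph{square} of its total weight. It thereby misses a basic feature of selectrons: all synapses are excitatory, and a small fraction of them suffices to trigger a spike.

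\paragraph{Overview.}
We show that each layer multiplies the capacity by a factor of exact order $r\log r/\eta^2$, where $r$ is the ratio of total weight to threshold and $\eta$ is a margin measured relative to the threshold.

Section \S\ref{s:model} defines the networks and gives a counterexample to the bound in \cite{bb}. The counterexample motivates scaling the weights down slightly after training. Section \S\ref{s:upper} contains the main result, an error bound for downscaled networks of any depth. It keeps the spike-gated loss of \cite{bb}, does not depend on the number of hidden neurons or on their fan-in, and assumes nothing about their margins or firing rates. Section \S\ref{s:lower} shows that the bound is sharp, and \S\ref{s:discussion} discusses its limits. All proofs are in the appendices.

\paragraph{Related work.}
Margin bounds for voting classifiers originate in \cite{sfbl}. They are now tight for finite base classes \cite{ls,gklmn,gkl} and nearly tight for VC classes \cite{hl}, where the case of zero margin loss was recently settled \cite{h26}. These results are stated in terms of the margin divided by the total weight. For a selectron this is $\eta/r$, so they give capacity proportional to $r^2/\eta^2$. For deep $\ell_1$-constrained networks, the best width-independent bounds we know come from layerwise contraction \cite{bartlett,bm,grs}. Applied to a ramp that interpolates between the original and downscaled neurons, \cite{grs} gives capacity $(r/\eta)^{2L}(L+\log N)$.

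The closest work is that of Sabato \emph{et al} \cite{sabato}, which builds on Littlestone's analysis of Winnow \cite{littlestone}. For a \emph{single} neuron under the hinge loss, they obtain capacity $r\eta^{-2}\log N$ for an online algorithm and $r\eta^{-2}\log N\log^3n$ for empirical risk minimization on $n$ examples. They also prove a lower bound that matches up to logarithms. Linear dependence on $r$ for one neuron is thus due to these authors. We obtain it, with the exact logarithms, uniformly over networks of arbitrary depth.

Our upper bound compresses a network into an unbiased random estimator with a short description, a strategy due to Daniely and Granot \cite{dg}. The new ingredient is an estimator whose second moment is controlled by the \emph{activity} of the neuron it estimates, a property that passes from each layer to the next. It is assembled from Fourier sampling \cite{barron}, the Poisson estimator of an exponential \cite{bprf} and majority amplification \cite{vn}, and is combined with a ghost-sample argument in the style of \cite{catoni}. The lower bound uses hashing, much as sketching algorithms do \cite{cm}, and then selects undersampled inputs as in \cite{gklmn,gkl}.

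\section{Networks of selectrons}
\label{s:model}

We begin with notation. Examples $(\x,\nu)$ consist of an input and a neuromodulatory signal $\nu\in\{-1,0,+1\}$. The sample $\cS$ contains $n$ i.i.d.\ examples from an arbitrary distribution $P$. Let $H(z)=\bO_{z>0}$. Logarithms are natural, and $c,C$ denote positive absolute constants, which may differ between statements.

Fix a base class $\cF$ of $\{0,1\}$-valued functions of the input, containing the zero function. We assume the suprema below are measurable, as they are when $\cF$ is countable. Let $\Lambda\geq1$ be such that $\cF$ has at most $e^\Lambda$ distinct restrictions to any $2n$ inputs. Two cases matter:
\begin{itemize}
\item \emph{Input lines.} $\cF$ consists of zero and the coordinates of $\x\in\{0,1\}^N$, $N\geq2$. Then $\Lambda=\log(N+1)$.
\item \emph{An unconstrained first layer.} $\cF$ consists of all threshold units on $N$ lines. Its VC-dimension is at most $N+1$, so Sauer's lemma allows $\Lambda=(N+1)\log(2n+1)$.
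\end{itemize}

\begin{defn}
A \textbf{network} $W\in\cN_L(\cF,r)$ has layers $0,\ldots,L$ of arbitrary finite sizes. Layer $0$ consists of functions from $\cF$. Each unit in layer $\ell\geq1$ is a selectron
\begin{equation*}
\x\mapsto H\Big(\sum_j\wt_j\, g_j(\x)-\vartheta\Big),
\qquad \wt_j\geq0,\quad\vartheta>0,\quad\|\wt\|_1\leq r\vartheta,
\end{equation*}
where the $g_j$ are the units of layer $\ell-1$. Layer $L$ has a single unit, the output $f_W$. The \textbf{downscaled network} $W^\eta$ is obtained by dividing every weight in layers $1,\ldots,L$ by $1+\eta$.
\end{defn}

Throughout, $L\geq1$, $r\geq2$ and $0<\eta\leq\frac12$. The constraint $\|\wt\|_1\leq\omega$ of \cite{bb} is covered by $r=\max\{2,\omega/\vartheta\}$.

\begin{defn}
The \textbf{spike error} of $W$ is $\err(W)=P\big(f_W(\x)=1,\ \nu=-1\big)$, and $\herr(W)$ is the frequency of the same event in $\cS$. For $\kappa\geq1$, the \textbf{gated hinge loss} of \cite{bb} is
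\begin{equation*}
h^\kappa(\x,W,\nu)=\Big(\kappa-\nu\cdot\Big(\sum_j\wt_j\,g_j(\x)-\vartheta\Big)\Big)_+\cdot f_W(\x),
\end{equation*}
computed at the output unit. Its sample average $\widehat h^\kappa(W)$ satisfies $\herr(W)\leq\widehat h^\kappa(W)$.
\end{defn}

Theorem~3 of \cite{bb} concerns two-layer networks fitted to the data, with at most $N$ synapses per unit. It asserts that, with probability at least $1-\delta$ and with $B=\kappa+\omega-\vartheta$,
\begin{equation}
\label{e:bb}
\err(W)\leq\widehat h^\kappa(W)+2\omega B\,\frac{\sqrt{8(N+1)\log(n+1)}+1}{\sqrt n}+2B\sqrt{\frac{2\log(2/\delta)}{n}}.
\end{equation}
The argument applies a Rademacher bound for weighted sums to their thresholded values. That step is not valid, and the statement needs to be modified.

\begin{thm}[gating alone gives no margin]\label{t:counter}
Let $\omega=1$, $\vartheta=\frac12$, $N=2m+1$ and $n=m^2/2$, where $m$ is even. There is a distribution on $N$ input lines such that, for every sample, some two-layer network with at most $N$ synapses and $\|\wt\|_1\leq\omega$ at each unit has $\widehat h^\kappa(W)=0$ and $\err(W)\geq\frac12$.
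\end{thm}

For fixed $\kappa$ and $\delta$, the right side of \eqref{e:bb} is then $O(\sqrt{\log N/N})$, a contradiction for large $N$. The cause is that a gated loss ignores a silent neuron however close it comes to spiking. Downscaling supplies the missing margin. It is also a natural operation in this setting: \cite{bb} uses offline regularization of weights, motivated by synaptic downscaling during sleep \cite{tc}.

\section{An error bound at every depth}
\label{s:upper}

Since all weights are nonnegative, downscaling can only remove spikes, in every layer at once. The following theorem shows that the spikes which survive are reliable. Define the \emph{capacity}
\begin{equation}
\label{e:D}
D:=\Lambda\cdot\Big(\frac{r}{\eta^2}\Big)^{L}\cdot(\log r)^{L-1}.
\end{equation}

\begin{thm}[spike error bound for deep networks]\label{t:main}
With probability at least $1-\delta$, the following holds for all $W\in\cN_L(\cF,r)$. Writing $\tau=\err(W^\eta)$ and $\widehat\tau=\herr(W)$,
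\begin{equation}
\label{e:main}
\tau\leq\widehat\tau+7\sqrt{\tau\cdot\frac{C^LD\log(2/\tau)+\log(1/\delta)}{n}},
\end{equation}
where $0\log(2/0):=0$. On the same event, for all $\kappa\geq1$,
\begin{equation}
\label{e:hinge}
\underbrace{\err(W^\eta)}_{0/1\text{ loss}}\leq
\underbrace{\widehat h^\kappa(W)}_{\text{gated hinge loss}}
+\underbrace{7\sqrt{\frac{C^LD}{n}}}_{\text{capacity term}}
+\underbrace{7\sqrt{\frac{\log(1/\delta)}{n}}}_{\text{confidence term}},
\end{equation}
and
\begin{equation}
\label{e:fast}
\tau\leq\widehat\tau+7\sqrt{\widehat\tau\cdot\frac{C^LD\log(2/\widehat\tau)+\log(1/\delta)}{n}}
+49\,\frac{C^LD\log(2+2n/D)+\log(1/\delta)}{n}.
\end{equation}
\end{thm}

The table compares capacities over $N$ input lines. In each row, the excess error is of order $\sqrt{\text{capacity}/n}$ in the worst case. The gain over contraction is a factor of about $(r/(C\log r))^L$.

\begin{center}\small
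\begin{tabular}{lcl}
\toprule
\textbf{Method} & \textbf{Depth} & \textbf{Capacity}\\
\midrule
Voting classifiers \cite{ls} & $1$ & $r^2\eta^{-2}\log N$\\
Hinge loss minimization \cite{sabato} & $1$ & $r\,\eta^{-2}\log N\,\log^3n$\\
Contraction \cite{grs} & $L$ & $r^{2L}\eta^{-2L}(L+\log N)$\\
\midrule
Theorem~\ref{t:main} & $L$ & $C^Lr^L\eta^{-2L}(\log r)^{L-1}\log N$\\
\bottomrule
\end{tabular}
\end{center}

\begin{rem}[two layers]
Let $\omega\geq2\vartheta\geq4$ and take $\eta=1/\vartheta$, which amounts to raising each threshold by one unit. The capacity term in \eqref{e:bb} has order at least $\omega^2\sqrt{N\log n/n}$. The one in \eqref{e:hinge} has order
\begin{equation*}
\omega\vartheta\sqrt{\frac{\log(\omega/\vartheta)\log N}{n}}.
\end{equation*}
Thus $N\log n$ is replaced by $\log N$, and the dependence on $\omega$ becomes nearly linear. The confidence term no longer involves $\omega$, and \eqref{e:fast} gives rate $(\log n)/n$ when no training spike is punished.
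\end{rem}

\begin{rem}[errors of omission]\label{r:omission}
Bounds \eqref{e:main} and \eqref{e:fast} also hold when $\tau=P(f_W=0,\nu=1)$ and $\widehat\tau$ is the sample frequency of $\{f_{W^\eta}=0,\nu=1\}$, see \S\ref{a:main}.
\end{rem}

One may prefer to have the \emph{same} network on both sides, as in \eqref{e:bb}. Theorem~\ref{t:counter} rules out a bound of this kind for every network. It is nevertheless available at most values of a global gain.

\begin{cor}[most gains need no margin]\label{t:gain}
Let $W_t$ denote $W$ with all weights multiplied by $e^{-t}$. With probability at least $1-\delta$, all $W\in\cN_L(\cF,r)$ satisfy
\begin{equation*}
\int_0^1\Big(\err(W_t)-\herr(W_t)\Big)_+dt\leq
8\left(\frac{C^L\Lambda\, r^L(\log r)^{L-1}}{n}\right)^{\frac1{2L+2}}+7\sqrt{\frac{\log(1/\delta)}{n}}.
\end{equation*}
\end{cor}

If only the output neuron is constrained and downscaled, Theorem~\ref{t:main} applies with $L=1$ and $\Lambda$ of order $N\log n$. A separate, short argument removes the $\log n$.

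\begin{thm}[unconstrained first layer]\label{t:vc}
If $\cF$ has VC-dimension $V\geq1$ then, with probability at least $1-\delta$, all $W\in\cN_1(\cF,r)$ satisfy
\begin{equation*}
\err(W^\eta)\leq\herr(W)+C\sqrt{\frac{V\,r\log r}{\eta^2n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation*}
\end{thm}

Here $Vr\log r/\eta^2$ replaces the capacity $Vr^2/\eta^2$ that results from applying \cite{hl,h26} directly.

\section{A matching lower bound}
\label{s:lower}

The capacity \eqref{e:D} is exponential in the depth, and carries a factor $\log r$ for every layer except the first. Both features could be suspected of being artifacts of the proof. In fact both are necessary, as is the factor $\log(2/\tau)$ in \eqref{e:main}.

\begin{thm}[the capacity is sharp]\label{t:lower}
Let $\cF$ be the class of $N$ input lines, with $\log N\geq CL^2\log(r/\eta)$. Let $1/\tau$ be an integer in $[2,N]$ and let $n\geq40D\log(1/\tau)/\tau$. There is a distribution $P$ for which
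\begin{equation*}
\bE\left[\max_{W\in\cN_L(\cF,r):\ \err(W^\eta)=\tau}\Big(\err(W^\eta)-\herr(W)\Big)\right]
\geq\sqrt{\tau\cdot\frac{c^LD\log(1/\tau)}{n}}.
\end{equation*}
Networks with weights in $\{0,1\}$ and at most $N$ synapses per unit suffice.
\end{thm}

Integrating \eqref{e:main} over $\delta$ bounds the same expectation from above by the same expression, with a larger constant in place of $c$. The two theorems therefore agree in $r$, $\eta$, $N$, $\tau$ and $n$ simultaneously.

\begin{rem}[the price of a layer]
Adding a layer multiplies the worst-case capacity by $r\log r/\eta^2$, up to constants. Total synaptic strength is paid for almost linearly, whereas sensitivity to small relative changes in current is paid for quadratically. A bound in terms of the normalized margin $\eta/r$ alone cannot separate these two costs.
\end{rem}

\section{Discussion}
\label{s:discussion}

Our results support the suggestion in \cite{bb} that limiting total synaptic strength protects a hierarchy of neurons from overfitting. They add two qualifications: the relevant quantity is strength relative to threshold, and the limit must be accompanied by a small amount of downscaling, or by a generic choice of gain. No assumption on the learning rule is needed, since the bounds hold for all networks at once.

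The analysis has limits. The constants are large and we have not optimized them, so the gain over contraction takes effect only once $r$ exceeds an absolute constant. The upper and lower bounds differ by a constant per layer. The lower bound requires many input lines, and concerns uniform guarantees rather than any particular learning rule. Finally, nonnegativity of the weights is used throughout. It would be interesting to know how much inhibition can be added before the quadratic cost returns.

{\small

}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theHsection}{A.\arabic{section}}
\noindent{\Large\textbf{Appendices}}

\section{Proof of Theorem~\ref{t:counter}}

\begin{proof}
Name the input lines $x_0,u_1,\ldots,u_m,v_1,\ldots,v_m$. For $(a,b)\in[m]^2$, input $(a,b)$ activates exactly $x_0$, $u_a$ and $v_b$. Let $P$ be uniform on these $m^2$ inputs, with $\nu\equiv-1$. Let $A$ be the set of pairs that do not occur in the sample, so that $|A|\geq m^2/2$.

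All thresholds are $\frac12$. Hidden unit $a\in[m]$ has weight $\frac12$ on $u_a$ and weight $\frac1{2m}$ on each $v_b$ with $(a,b)\in A$. It spikes on input $(a',b)$ exactly when $a'=a$ and $(a,b)\in A$. One further hidden unit has weight $1$ on $x_0$ and always spikes. The output has weight $\frac12$ on this unit and $\frac1{2m}$ on each of the others. It therefore spikes exactly on $A$. Hence $\err(W)\geq\frac12$, whereas the gated hinge loss vanishes on the sample.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}
\label{a:main}

We first estimate one neuron from samples of its input current, then compose these estimators along the network, and finally pass to an error bound.

A \emph{rule} is a random pair $(M,\psi)$, consisting of an integer $M\geq0$ and a function $\psi:\bR^M\to\bR$.

\begin{lem}[estimating one neuron]\label{l:neuron}
For every $\epsilon\in(0,\frac12]$ there are a function $\sigma_\epsilon:[0,\infty)\to[0,1]$ and a rule $(M,\psi)$, depending only on $r,\eta,\epsilon$, with the following properties.
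\begin{enumerate}
\item[(a)] $\sigma_\epsilon(y)=0$ for $y\leq1$ and $\sigma_\epsilon(y)=1$ for $y\geq1+\eta$.
\item[(b)] $\bE M\leq C_0\,r\eta^{-2}\log(1/\epsilon)$, for an absolute constant $C_0\geq1$.
\item[(c)] Let $Y_1,Y_2,\ldots$ be i.i.d.\ real random variables, independent of the rule, with $\bE Y_1=y\geq0$ and $\bE Y_1^2\leq r(y+1)$. Then $Z=\psi(Y_1,\ldots,Y_M)$ satisfies
\begin{equation*}
\bE Z=\sigma_\epsilon(y)\qquad\text{and}\qquad\bE Z^2\leq\sigma_\epsilon(y)+\epsilon.
\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a smooth step as a mixture of exponentials.}
Let $T=1+U_1+U_2$, where $U_1,U_2$ are independent and uniform on $[0,\eta/2]$. Put $s(y)=\Pr(T<y)$, which is $0$ for $y\leq1$ and $1$ for $y\geq1+\eta$. For $t\in\bR$ write
\begin{equation*}
\zeta=1+\mathrm{i}t,\qquad a(t)=\frac{\bE e^{\zeta T}}{2\pi\zeta}.
\end{equation*}
By Plancherel's identity,
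\begin{equation*}
\beta:=\int|\zeta|\,|a(t)|\,dt=\frac e{2\pi}\int\big|\bE e^{\zeta U_1}\big|^2dt
=e\int_0^{\eta/2}\frac4{\eta^2}e^{2u}\,du\leq\frac{2e^{3/2}}\eta\leq\frac9\eta.
\end{equation*}
The function $y\mapsto e^y\Pr(T\geq y)$ is continuous and integrable on $\bR$, and
\begin{equation*}
\int e^{\mathrm{i}ty}e^y\Pr(T\geq y)\,dy=\bE\int_{-\infty}^Te^{\zeta y}dy=2\pi a(t).
\end{equation*}
Since $a$ is integrable, Fourier inversion gives
\begin{equation}
\label{e:fourier}
1-s(y)=\int a(t)\,e^{-\zeta y}\,dt.
\end{equation}

\emph{Step 2: estimating an exponential.}
Given $t$, let $M_t$ be Poisson with mean $\lambda_t=r|\zeta|^2$, and use $M_t$ fresh samples to form
\begin{equation*}
E_t=\prod_{j=1}^{M_t}\Big(1-\frac{\zeta Y_j}{\lambda_t}\Big).
\end{equation*}
The identity $\bE v^{M_t}=e^{\lambda_t(v-1)}$ gives $\bE E_t=e^{-\zeta y}$ and
\begin{equation}
\label{e:damping}
\bE|E_t|^2=\exp\Big(-2y+\frac{|\zeta|^2\,\bE Y_1^2}{\lambda_t}\Big)\leq e^{1-y}\leq e.
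\end{equation}
This is where a factor of $r$ is saved: the real part of $\zeta$ cancels the growth of $\bE Y_1^2$ with $y$.

\emph{Step 3: estimating the step.}
Let $\Xi$ be a Poisson point process on $\bR$ with intensity $\rho(t)=300\beta|a(t)|/|\zeta|$, which has finite total mass. Using independent samples for different points, set
\begin{equation*}
S=1-\mathrm{Re}\sum_{t\in\Xi}\frac{a(t)}{\rho(t)}E_t.
\end{equation*}
The sum is a compound Poisson variable. By \eqref{e:fourier} and \eqref{e:damping},
\begin{equation*}
\bE S=s(y),\qquad
v:=\mathrm{Var}\,S\leq\int\frac{|a(t)|^2}{\rho(t)}\,\bE|E_t|^2\,dt\leq\frac e{300}\leq\frac1{100}.
\end{equation*}
The expected number of samples used is $\int\rho(t)\lambda_t\,dt=300r\beta^2\leq24300\,r/\eta^2$.

\emph{Step 4: reducing the noise of a silent neuron.}
Let $q$ be the least odd integer with $2^{-q}\leq\epsilon$, so that $q\leq3\log_2(1/\epsilon)$. The multilinear extension of majority is
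\begin{equation*}
\Maj(s_1,\ldots,s_q)=\sum_{I\subseteq[q],\ |I|>q/2}\ \prod_{j\in I}s_j\prod_{j\notin I}(1-s_j).
\end{equation*}
Write $s=s(y)$. Define $\sigma_\epsilon(y)=\Maj(s,\ldots,s)$ and $Z=\Maj(S_1,\ldots,S_q)$, where the $S_j$ are independent copies of $S$. The point processes and Poisson counts determine the rule, and do not depend on the law of $Y_1$. Properties (a) and (b) are immediate, and $\bE Z=\sigma_\epsilon(y)$ by multilinearity. For the second moment there are three cases.

Suppose $s(1-s)\geq\frac1{100}$. Expand $\Maj(s_1,\ldots,s_q)=\sum_Ic_I\prod_{j\in I}(s_j-s)$. By orthogonality,
\begin{equation*}
\bE Z^2=\sum_Ic_I^2\,v^{|I|}\leq\sum_Ic_I^2\,\big(s(1-s)\big)^{|I|}.
\end{equation*}
The right side is the second moment of $\Maj$ at independent Bernoulli$(s)$ variables. There $\Maj$ is $\{0,1\}$-valued, so this second moment equals $\sigma_\epsilon(y)$.

Suppose $s(1-s)<\frac1{100}$ and $s\leq\frac12$. Then $s<\frac1{50}$, so $\bE S^2\leq\alpha_0^2:=0.0104$ and $\bE(1-S)^2\leq\alpha_1^2:=1.01$. Each summand in the definition of $Z$ has $L^2$ norm at most $\alpha_0^{|I|}\alpha_1^{q-|I|}\leq(\alpha_0\alpha_1)^{q/2}$. There are at most $2^q$ summands, so $\bE Z^2\leq(4\alpha_0\alpha_1)^q\leq2^{-q}\leq\epsilon$.

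Finally, suppose $s(1-s)<\frac1{100}$ and $s>\frac12$. As $q$ is odd, $1-Z=\Maj(1-S_1,\ldots,1-S_q)$, and the previous computation gives $\bE(1-Z)^2\leq\epsilon$. Hence $\bE Z^2\leq2\sigma_\epsilon(y)-1+\epsilon\leq\sigma_\epsilon(y)+\epsilon$.
\end{proof}

With $\epsilon=1/r$, the conclusion of (c) for one layer yields the hypothesis of (c) for the next. This gives the following lemma, in which it is essential that the rule does not depend on the network.

\begin{lem}[estimating a network]\label{l:network}
For every $\epsilon\in(0,\frac12]$ there is a rule $\xi=(M,\psi)$, depending only on $r,\eta,\epsilon,L$, such that
\begin{equation*}
\Lambda\cdot\bE M\leq C_0^LD\log(1/\epsilon)
\end{equation*}
and the following holds. For every $W\in\cN_L(\cF,r)$ there are a function $\tilde f$ with $f_{W^\eta}\leq\tilde f\leq f_W$, and a conditional law for $\g=(g_1,\ldots,g_M)\in\cF^M$ given $\xi$, such that $G(\x)=\psi(g_1(\x),\ldots,g_M(\x))$ satisfies
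\begin{equation}
\label{e:moments}
\bE G(\x)=\tilde f(\x),\qquad\bE G(\x)^2\leq\tilde f(\x)+\epsilon\qquad\text{for every }\x.
\end{equation}
\end{lem}

\begin{proof}
Add a permanently silent unit to each of the layers $0,\ldots,L-1$, using the zero function in layer $0$. By placing weight on these units we may assume $\|\wt\|_1=r\vartheta$ at every selectron, including the new ones. This changes neither $f_W$ nor $f_{W^\eta}$.

\emph{The smooth network.} Keep layer $0$, and replace each selectron by $\sigma(y)$, where $y=\sum_j\wt_j\tilde g_j(\x)/\vartheta$ and the $\tilde g_j$ are the smoothed units of the layer below. Use $\sigma=\sigma_{1/r}$ in layers $1,\ldots,L-1$ and $\sigma=\sigma_\epsilon$ at the output, which we call $\tilde f$. By induction, each smoothed unit lies between its versions in $W^\eta$ and in $W$. Indeed, if the unit spikes in $W^\eta$ then $y>1+\eta$ and $\sigma(y)=1$. If it is silent in $W$ then $y\leq1$ and $\sigma(y)=0$.

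\emph{The rule.} Grow a random tree with its root at level $L$. Every node at a level $\ell\geq1$ independently draws a rule $(M',\psi')$ from Lemma~\ref{l:neuron}, with parameter $\epsilon$ at the root and $1/r$ elsewhere, and receives $M'$ children at level $\ell-1$. Let $M$ be the number of nodes at level $0$. Given real values at those nodes, evaluate the tree upwards: a node whose children have values $Z_1,\ldots,Z_{M'}$ takes the value $\psi'(rZ_1,\ldots,rZ_{M'})$. The value of the root defines $\psi$. By independence,
\begin{equation*}
\bE M\leq C_0r\eta^{-2}\log(1/\epsilon)\cdot\big(C_0r\eta^{-2}\log r\big)^{L-1},
\end{equation*}
which is the required bound.

\emph{The labels.} Label the root by the output unit of $W$. If a node is labeled by a selectron $(\wt,\vartheta)$, label its children independently, choosing unit $j$ of the layer below with probability $\wt_j/(r\vartheta)$. Let $\g$ be the labels at level $0$, and give those nodes the values $g_i(\x)$.

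Fix $\x$. We claim that the value $Z$ of a node below the root, conditional on its label being a unit with smoothed output $\tilde g$, has $\bE Z=\tilde g(\x)$ and $\bE Z^2\leq\tilde g(\x)+1/r$. At level $0$ this holds because $Z=\tilde g(\x)\in\{0,1\}$. Suppose it holds at level $\ell-1$, and consider a node at level $\ell$ with label $(\wt,\vartheta)$. Its scaled inputs $Y_i=rZ_i$ are i.i.d.\ and independent of its own rule. Averaging over the label of a child gives
\begin{equation*}
\bE Y_1=r\sum_j\frac{\wt_j}{r\vartheta}\,\tilde g_j(\x)=y,\qquad
\bE Y_1^2\leq r^2\sum_j\frac{\wt_j}{r\vartheta}\Big(\tilde g_j(\x)+\frac1r\Big)=r(y+1).
\end{equation*}
Lemma~\ref{l:neuron}(c) now yields the claim at level $\ell$ if $\ell<L$, and \eqref{e:moments} if $\ell=L$.
\end{proof}

The estimators are unbounded, so the next step uses an inequality that involves only their second moments.

\begin{lem}[an error bound at one scale]\label{l:scale}
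Fix $\epsilon\in(0,\frac12]$ and $\lambda\in(0,1]$. With probability at least $1-\delta$, all $W\in\cN_L(\cF,r)$ satisfy
\begin{equation*}
\tau-\widehat\tau\leq\lambda(\tau+\widehat\tau+2\epsilon)+\frac{C_0^LD\log(1/\epsilon)+\log(1/\delta)}{\lambda n},
\end{equation*}
where $\tau=\err(W^\eta)$ and $\widehat\tau=\herr(W)$.
\end{lem}

\begin{proof}
Write $\cS=(z_1,\ldots,z_n)$. Independently draw a ghost sample $(z_1',\ldots,z_n')$ and the rule $\xi=(M,\psi)$ of Lemma~\ref{l:network}. For $\g\in\cF^M$ and $z=(\x,\nu)$, put $G_\g(z)=\psi(g_1(\x),\ldots,g_M(\x))\cdot\bO_{\nu=-1}$ and
\begin{equation*}
\Delta(\g)=\sum_{i=1}^n\Big[\lambda\big(G_\g(z_i')-G_\g(z_i)\big)-\lambda^2\big(G_\g(z_i')^2+G_\g(z_i)^2\big)\Big],
\qquad\Theta=\max_{\g\in\cF^M}\Delta(\g)-\Lambda M.
\end{equation*}
Swapping each pair $(z_i,z_i')$ independently with probability $\frac12$ preserves the joint law. Condition on $\xi$ and the $2n$ examples, and average over the swaps. For fixed $\g$ the average of $e^{\Delta(\g)}$ is at most $1$, because
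\begin{equation*}
\cosh\big(\lambda(u-u')\big)\leq e^{\lambda^2(u-u')^2/2}\leq e^{\lambda^2(u^2+u'^2)}\qquad\text{for all }u,u'\in\bR.
\end{equation*}
The tuples $\g$ have at most $e^{\Lambda M}$ restrictions to the $2n$ inputs. Hence $\bE e^\Theta\leq1$.

Now fix $\cS$ and any $W$, and draw $\g$ given $\xi$ as in Lemma~\ref{l:network}, independently of the ghost sample. Let $p$ and $\widehat p$ be the true and empirical means of $\tilde f(\x)\bO_{\nu=-1}$. We have $\Theta\geq\Delta(\g)-\Lambda M$, and the right side is integrable. So \eqref{e:moments} implies
\begin{equation}
\label{e:theta}
\bE[\Theta\mid\cS]\geq n\lambda(p-\widehat p)-n\lambda^2(p+\widehat p+2\epsilon)-C_0^LD\log(1/\epsilon).
\end{equation}
The left side does not depend on $W$. Jensen's inequality gives $\bE\exp(\bE[\Theta\mid\cS])\leq1$, so by Markov's inequality $\bE[\Theta\mid\cS]\leq\log(1/\delta)$ with probability at least $1-\delta$. On this event, \eqref{e:theta} shows that every $W$ satisfies
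\begin{equation*}
(1-\lambda)p\leq(1+\lambda)\widehat p+2\lambda\epsilon+\frac{C_0^LD\log(1/\epsilon)+\log(1/\delta)}{\lambda n}.
\end{equation*}
The lemma follows since $\tau\leq p$, $\widehat p\leq\widehat\tau$ and $\lambda\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $j\geq1$ let
\begin{equation*}
\epsilon_j=2^{-j},\qquad\Gamma_j=(C_0^LD+1)\log(1/\epsilon_j)+\log(1/\delta),\qquad\lambda_j=\sqrt{\Gamma_j/(n\epsilon_j)}.
\end{equation*}
For each $j$ with $\lambda_j\leq1$, apply Lemma~\ref{l:scale} with $\epsilon_j$, $\lambda_j$ and failure probability $\delta\epsilon_j$. The conclusions hold simultaneously with probability at least $1-\delta$.

Take any $W$. All three bounds are trivial unless $\tau>\widehat\tau$, so assume this and choose $j$ with $\epsilon_j<\tau\leq2\epsilon_j$. If $\lambda_j\leq1$ then
\begin{equation*}
\tau-\widehat\tau\leq6\lambda_j\epsilon_j+\frac{\Gamma_j}{\lambda_jn}=7\sqrt{\epsilon_j\Gamma_j/n}.
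\end{equation*}
If $\lambda_j>1$ then $\tau\leq2\epsilon_j\leq2\sqrt{\epsilon_j\Gamma_j/n}$. Since $\epsilon_j<\tau$, $1/\epsilon_j\leq2/\tau$ and $D\geq1$, both cases give \eqref{e:main} with $C=2C_0$.

Bound \eqref{e:hinge} follows from $\tau\leq1$, $\tau\log(2/\tau)\leq1$ and $\widehat\tau\leq\widehat h^\kappa(W)$.

For \eqref{e:fast} we may also assume $\tau>D/n$. Write \eqref{e:main} as $\tau\leq\widehat\tau+7\sqrt{\tau u}$. Then $\sqrt\tau\leq\sqrt{\widehat\tau}+7\sqrt u$, and so $\tau\leq\widehat\tau+7\sqrt{\widehat\tau u}+49u$. Bound the factor $\log(2/\tau)$ in $u$ by $\log(2/\widehat\tau)$ in the middle term, and by $\log(2+2n/D)$ in the last.
\end{proof}

For Remark~\ref{r:omission}, note that \eqref{e:moments} gives $\bE(1-G)=1-\tilde f$ and $\bE(1-G)^2\leq(1-\tilde f)+\epsilon$, and that $1-f_W\leq1-\tilde f\leq1-f_{W^\eta}$. The same proof therefore applies with $1-\psi$ in place of $\psi$ and $\bO_{\nu=1}$ in place of $\bO_{\nu=-1}$.

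\section{Proof of Corollary~\ref{t:gain}}

\begin{proof}
Let $\eta=\big(C^L\Lambda r^L(\log r)^{L-1}/n\big)^{1/(2L+2)}$, with $C$ from Theorem~\ref{t:main}. The claim is trivial if $\eta>\frac12$. Otherwise $\sqrt{C^LD/n}=\eta$. Put $a=\log(1+\eta)\leq\eta$, $u=7\eta+7\sqrt{\log(1/\delta)/n}$ and $\phi(t)=\herr(W_t)$. The function $\phi$ is nonincreasing because the weights are nonnegative.

For $t\geq a$ we have $W_{t-a}\in\cN_L(\cF,r)$ and $(W_{t-a})^\eta=W_t$. On the event of Theorem~\ref{t:main}, the integrand is therefore at most $\phi(t-a)-\phi(t)+u$. For $t<a$ it is at most $1-\phi(t)$. The integral is thus at most
\begin{equation*}
\int_0^a(1-\phi)+\int_0^a\phi-\int_{1-a}^1\phi+u\leq a+u.\qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem~\ref{t:vc}}

The idea is that a neuron with a low threshold is a balanced vote over unions of its inputs. We use the following standard facts. The $b$-fold unions of a class of VC-dimension $V\geq1$ have VC-dimension at most $2Vb\log_2(3b)$ \cite[Lemma~3.2.3]{behw}. A class of VC-dimension $V'$, and hence its convex hull, has Rademacher complexity at most $C\sqrt{V'/n}$. Composition with $K$-Lipschitz maps multiplies Rademacher complexity by at most $K$. For a $[0,1]$-valued class, with probability at least $1-\delta$, every true mean exceeds the empirical mean by at most twice the Rademacher complexity plus $\sqrt{\log(1/\delta)/(2n)}$. See \cite[\S3]{bbl} for the last three.

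\begin{proof}
Using the zero function, assume $\|\wt\|_1=r\vartheta$, and let $u(\x)=\sum_j\wt_jg_j(\x)/(r\vartheta)\in[0,1]$. Put $b=\lfloor r\rfloor$ and $\chi(u)=1-(1-u)^b$. If $J_1,\ldots,J_b$ are independent with $\Pr(J_i=j)=\wt_j/(r\vartheta)$, then
\begin{equation*}
\chi(u(\x))=\bE\max_{i\leq b}g_{J_i}(\x).
\end{equation*}
So $\chi\circ u$ lies in the convex hull of the $b$-fold unions of $\cF$, which has Rademacher complexity at most $C\sqrt{Vr\log r/n}$.

For $u\leq(1+\eta)/r\leq\frac34$ we have $1-u\geq e^{-2u}$, and so $\chi'(u)\geq be^{-3}\geq r/41$. Hence $\chi((1+\eta)/r)-\chi(1/r)\geq\eta/41$. Let $\phi$ be the ramp that rises linearly from $0$ at $\chi(1/r)$ to $1$ at $\chi((1+\eta)/r)$ and is constant elsewhere. It is $41/\eta$-Lipschitz, and $f_{W^\eta}\leq\phi\circ\chi\circ u\leq f_W$. Apply the facts above to the functions $\phi(\chi(u(\x)))\cdot\bO_{\nu=-1}$.
\end{proof}

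\section{Proof of Theorem~\ref{t:lower}}

We construct networks that spike on an arbitrary set of about $D$ inputs, and then choose the inputs that the sample underrepresents. Both steps rely on one estimate for balls in bins.

We need the following inequality of Zubkov and Serov \cite{zs}. If $X$ is binomial with parameters $(a,p)$ and $1\leq j\leq a-1$ is an integer, then
\begin{equation}
\label{e:zs}
\Pr(X\leq j-1)\leq\Phi\Big(\mathrm{sign}(j-ap)\sqrt{2a\,\mathrm{kl}(j/a,p)}\Big)\leq\Pr(X\leq j).
\end{equation}
Here $\Phi$ is the standard normal distribution function and $\mathrm{kl}$ is the Bernoulli relative entropy. We also use the elementary bounds $\mathrm{kl}(p',p)\leq(p'-p)^2/(p(1-p))$ and $\Phi(-z)\geq\frac14e^{-z^2}$ for $z\geq0$.

\begin{lem}[extreme loads]\label{l:bins}
Let $b\geq2$ and $m\geq1$ be integers. Throw $a$ balls independently and uniformly into $bm$ bins, and suppose $\mu=a/(bm)$ satisfies $\mu\log b\geq16$. The expected number of balls in the $m$ fullest bins is at least $m\mu+\frac m{64}\sqrt{\mu\log b}$. If also $\mu\geq\log b$, the expected number in the $m$ emptiest bins is at most $m\mu-\frac m{64}\sqrt{\mu\log b}$.
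\end{lem}

\begin{proof}
Let $X_i$ be the loads and $Y_i=\pm(X_i-\mu)$, with the upper sign for the first claim and the lower sign for the second. Let $t_0=\frac12\sqrt{\mu\log b}\geq2$, and choose $t\in[t_0/2,t_0]$ such that $\mu\pm t$ is an integer. This integer lies in $[1,a-1]$: in the first case $t\leq\frac18\mu\log b<\mu(b-1)$, and in the second $t\leq\mu/2$. With $p=1/(bm)\leq\frac12$ we have $2a\,\mathrm{kl}((\mu\pm t)/a,p)\leq4t^2/\mu\leq\log b$. So \eqref{e:zs} gives $\Pr(Y_i\geq t)\geq1/(4b)$.

Let $Q=|\{i:Y_i\geq t\}|$, so that $\bE Q\geq m/4$. The events being counted are pairwise negatively correlated, since the conditional law of one load is stochastically decreasing in another. Thus $\bE Q^2\leq(\bE Q)^2+\bE Q$. Put $\alpha=m/(4\bE Q)\leq1$. As $\min\{Q,m\}\geq\alpha Q-(\alpha Q)^2/(4m)$,
\begin{equation*}
\bE\min\{Q,m\}\geq\frac m4-\frac m{64}-\frac1{16}\geq\frac m8.
\end{equation*}
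Let $R_j$ be the sum of the $j$ largest $Y_i$. The sequence $R_j$ is concave with $R_0=R_{bm}=0$, so $R_m\geq\frac{bm-m}{bm-j}R_j\geq\frac12R_j$ for $j\leq m$. Taking $j=\min\{Q,m\}$, for which $R_j\geq tj$, we get $\bE R_m\geq tm/16\geq\frac m{64}\sqrt{\mu\log b}$.
\end{proof}

\begin{defn}
An \textbf{$(\ell,m,s)$-code} on $N'$ lines is a map $\x:[s]\to\{0,1\}^{N'}$ with the following property. For every $A\subseteq[s]$ with $|A|=m$, there is a network $W$ of depth $\ell$ over these lines, with $\|\wt\|_1\leq r\vartheta$ at every selectron, such that
\begin{equation*}
f_W(\x(u))=f_{W^\eta}(\x(u))=\bO_{u\in A}\qquad\text{for all }u\in[s].
\end{equation*}
A network of depth $0$ is a single input line.
\end{defn}

From now on $b=\lfloor r\rfloor$.

\begin{lem}[adding a layer]\label{l:layer}
There is an integer $k=k(r,\eta)\geq1$ with $c\,r\eta^{-2}\log r\leq k\leq r\eta^{-2}\log r$ such that the following holds. If there is an $(\ell,m,bm)$-code on $N'$ lines and $s\geq\max\{2,km\}$, then there is an $(\ell+1,km,s)$-code on $KN'$ lines, where
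\begin{equation*}
K=\big\lceil55\,b\,\eta^{-2}km\log s\big\rceil.
\end{equation*}
The new output unit has $K$ synapses, each of weight $1$.
\end{lem}

\begin{proof}
Let $k_0=\lfloor b\log b/(128\eta)^2\rfloor$. If $k_0\log b\geq16b$, take $k=k_0$. Otherwise take $k=\lfloor b/2\rfloor$; in this case $b\log b/(128\eta)^2<k_0+1\leq24b\leq72k$. In both cases the stated bounds on $k$ follow, using $b\log b\geq\frac14r\log r$.

\emph{One hash function.} Fix $A\subseteq[s]$ with $|A|=km$, and let $h:[s]\to[bm]$ be a uniformly random function. Let $T(h,A)$ be the set of $m$ bins that receive the most elements of $A$, with ties broken by bin index. If $u\notin A$ then $h(u)$ is independent of $T(h,A)$, so
\begin{equation*}
\Pr\big(h(u)\in T(h,A)\big)=1/b.
\end{equation*}
If $u\in A$ then, by symmetry, this probability is the expected fraction of $A$ that lands in $T(h,A)$. We claim it is at least $(1+2\eta)/b$. In the first case of the definition of $k$, Lemma~\ref{l:bins} applies with $\mu=k/b\leq\log b/(128\eta)^2$, and bounds the fraction below by
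\begin{equation*}
\frac1b\Big(1+\frac1{64}\sqrt{\frac{\log b}\mu}\Big)\geq\frac{1+2\eta}b.
\end{equation*}
In the second case, the $m$ fullest bins always contain at least $m$ elements of $A$, so the fraction is at least $1/k\geq2/b\geq(1+2\eta)/b$.

\emph{Many hash functions.} Draw $h_1,\ldots,h_K$ independently. Let $I(A,u)$ be the number of $j$ with $h_j(u)\in T(h_j,A)$, and put $\vartheta=(1+\eta/3)K/b$. Then $(1+\eta)\vartheta\leq(1+\frac32\eta)K/b$, and the multiplicative Chernoff bounds give
\begin{align*}
\Pr\big(I(A,u)>\vartheta\big)&\leq e^{-\eta^2K/(27b)}&&\text{if }u\notin A,\\
\Pr\big(I(A,u)\leq(1+\eta)\vartheta\big)&\leq e^{-\eta^2K/(16b)}&&\text{if }u\in A.
\end{align*}
There are at most $s^{2km}$ pairs $(A,u)$. By the choice of $K$, we can fix $h_1,\ldots,h_K$ for which none of these events occurs.

\emph{The code.} Let $\x'$ be the given code, and set $\x(u)=\big(\x'(h_1(u)),\ldots,\x'(h_K(u))\big)$. This does not depend on $A$. Given $A$, place on the $j^{th}$ block of lines the network of depth $\ell$ that recognizes $T(h_j,A)$. Connect the $K$ outputs with weight $1$ to a new selectron with threshold $\vartheta$. Its total weight is $K\leq b\vartheta\leq r\vartheta$. On input $\x(u)$, it receives current $I(A,u)$ in $W$ and $I(A,u)/(1+\eta)$ in $W^\eta$. In both networks it therefore spikes exactly when $u\in A$.
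\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $m_0=\lfloor\log N/(2\log(eb))\rfloor$ and $m_\ell=k^\ell m_0$. The assumption on $N$ gives $c\log N/\log r\leq m_0\leq\log N/\log r$. Hence $c_1^LD\leq m_L\leq D$ for an absolute constant $c_1>0$.

Using one line for each subset of size $m_0$ gives a $(0,m_0,bm_0)$-code on $\binom{bm_0}{m_0}\leq(eb)^{m_0}\leq\sqrt N$ lines. Apply Lemma~\ref{l:layer} $L$ times, with $s=bm_\ell$ in the $\ell^{th}$ application for $\ell<L$, and with $s=m_L/\tau$ in the last. The result is an $(L,m_L,m_L/\tau)$-code on at most $\sqrt N\,K_1\cdots K_L$ lines, where
\begin{equation*}
K_\ell\leq56\,r\eta^{-2}m_L\log(rNm_L)\qquad\text{and}\qquad m_L\leq(r/\eta)^{2L}\log N.
\end{equation*}
It follows that $\sum_\ell\log K_\ell\leq C_1\big(L^2\log(r/\eta)+L\log\log N\big)$ for an absolute constant $C_1$. The assumption on $N$ gives $L^2\log(r/\eta)\leq(\log N)/C$ and $L\leq\sqrt{(\log N)/C}$, and we have $\log\log N\leq\sqrt{\log N}$. For $C$ large enough the sum is therefore at most $\frac12\log N$. So the code fits on $N$ lines, with unused lines set to zero, and every unit has at most $N$ synapses.

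Let $P$ be the law of $(\x(u),-1)$, with $u$ uniform on $[m_L/\tau]$. Given the sample, let $A$ consist of the $m_L$ values of $u$ that occur least often, and let $W$ be the network that recognizes $A$. Then $\err(W^\eta)=\tau$, and $n\cdot\herr(W)$ is the number of balls in the $m_L$ emptiest of $m_L/\tau$ bins. The mean load is $\mu=n\tau/m_L\geq40\log(1/\tau)$, so both hypotheses of Lemma~\ref{l:bins} hold with $1/\tau$ in place of $b$. We conclude that
\begin{equation*}
\bE\big[\tau-\herr(W)\big]\geq\frac{m_L}{64n}\sqrt{\mu\log(1/\tau)}
=\frac1{64}\sqrt{\frac{\tau\,m_L\log(1/\tau)}n}
\geq\sqrt{\tau\cdot\frac{c^LD\log(1/\tau)}n},
\end{equation*}
with $c=c_1/64^2$.
\end{proof}

\end{document}
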